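# Lur'e systems with compact moving constraints and no range condition: the sharp exponents 1, 2/3 and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le obtained Lipschitz solutions for Lur'e systems whose feedback is the normal cone to a moving convex set. His theorem assumes that a multiplier can always be chosen in the range of $D+D^T$, where $D$ is the feedthrough matrix. We determine what remains true without this range condition. Let the output matrix be onto, let the usual passivity-type condition hold, and let the set be compact, independent of the state and Lipschitz in time. Then, from any admissible initial state, the regularized solutions converge to a function which is Hölder continuous with an explicit exponent $\alpha(D)\in\{1,2/3,1/2\}$. If $\alpha(D)=1$, the limit is a strong solution, and Lipschitz solutions still exist when the set depends on the state with a small Lipschitz constant. For every such system with $\alpha(D)<1$, we construct a moving ellipse for which the exponent cannot be improved and no absolutely continuous solution exists, even locally.

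## 1 Introduction

A set-valued Lur'e system couples an ordinary differential equation with a multivalued feedback. Such systems model electrical circuits with nonsmooth devices and constrained control problems, and they include Moreau's sweeping process [12]. For a static maximal monotone feedback, passivity of the linear part leads to well-posedness [6]. When the feedback moves and the feedthrough matrix is nonzero, the available theorems require more.

This paper asks how far the extra requirement can be removed. Let $f:[0,T]\times\mathbb R^n\to\mathbb R^n$, let $B,C,D$ be matrices of sizes $n\times m$, $m\times n$, $m\times m$, and let $K:[0,T]\times\mathbb R^n\rightrightarrows\mathbb R^m$ have closed convex values. We consider
$$
(\mathcal S)\qquad
\begin{cases}
\dot x(t)=f(t,x(t))+B\lambda(t),\\
y(t)=Cx(t)+D\lambda(t),\\
\lambda(t)\in-N_{K(t,x(t))}(y(t)),\\
x(0)=x_0 .
\end{cases}
$$
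A *strong solution* is an absolutely continuous function $x$ with $x(0)=x_0$ such that, for almost every $t$, some $\lambda(t)$ satisfies these relations. The matrix $D$ is positive semidefinite but need not be symmetric. As usual, we suppose that $\ker(D+D^T)\subset\ker(PB-C^T)$ for some symmetric positive definite matrix $P$.

Tanwani, Brogliato and Prieur [14] obtained weak solutions for $K=K(t)$. Le [9] obtained Lipschitz solutions and allowed $K$ to depend on the state with a Lipschitz constant below $c_2/\|C\|$, where $c_2$ is the least positive eigenvalue of $CC^T$. Both papers assume the following range condition, which is (A4) in [14] and Assumption 3 in [9]:

$(R)$ whenever the set $(N_{K(t,x')}^{-1}+D)^{-1}Cx$ is nonempty, it meets $\operatorname{rge}(D+D^T)$.

This condition is restrictive. It fails for $C=I$, $D=\operatorname{diag}(0,1)$ and the fixed unit disc, at $x=(3/5,8/5)$. It is used to give the linear growth of the minimal section required by Kunze and Monteiro Marques [8]. Growth bounds on the minimal section are also assumed in the later results [5, 7, 10]. For symmetric $D$, the feedback operator is a subdifferential, and energy methods such as [1] are the natural tool. They aim at square integrable velocities and rely on the symmetry. On the other hand, for a fixed maximal monotone operator with integrable forcing, weak solutions are always strong in finite dimension [3, 4]. One may therefore suspect that $(R)$ is only technical.

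The answer depends on $D$. Put $Z_0=\ker D$ and $Z=\ker(D+D^T)$, and define
$$
\alpha(D)=\begin{cases}
1&\text{if } Z=Z_0\ \text{ or }\ \dim Z_0\le1,\\
2/3&\text{if } Z\ne Z_0,\ \dim Z_0\ge2,\ \text{and } \langle Dz,z'\rangle=0\text{ for all }z,z'\in Z,\\
1/2&\text{otherwise.}
\end{cases}
$$
Let $C$ be onto, $K$ Lipschitz, $f$ continuous and Lipschitz in $x$, and $x_0$ admissible. Without $(R)$, we prove the following.

- If $\alpha(D)=1$, the values of $K$ are bounded and its Lipschitz constant in the state is small, then $(\mathcal S)$ has a Lipschitz solution. Boundedness is not needed when $Z=Z_0$ (Theorem 1).
- If $K=K(t)$ has bounded values, the solutions obtained by replacing $D$ with $D+\varepsilon I$ converge to an $\alpha(D)$-Hölder function. Every strong solution coincides with this limit (Theorem 2).
- If $\alpha(D)<1$, then for all such $B,C,f$ and every $x_0$ there is a moving ellipse $K(t)$ for which the limit has infinite $\beta$-variation near $t=0$ whenever $1\le\beta<1/\alpha(D)$. In particular there is no strong solution (Theorem 3).

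Thus, for compact time-dependent sets, $(R)$ can be deleted from the existence theorem of [9] exactly when $\alpha(D)=1$. The main step on the positive side is Lemma 8, a bound on the velocity which needs no growth condition, interior point or potential.

Section 2 collects the preliminaries. The three theorems are proved in Section 3. Section 4 treats errors in the output matrix, and Section 5 concludes.

## 2 Notation and mathematical background

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, $d_H$ for the Hausdorff distance, and $|I|$ for the length of an interval. The normal cone of a closed convex set $K$ is
$$N_K(y)=\{\mu:\langle\mu,y-w\rangle\ge0\ \text{ for all } w\in K\}$$
if $y\in K$, and is empty otherwise. An *$L$-Lipschitz moving set* is a mapping $\Gamma$ on a compact interval, with nonempty closed convex values, such that $d_H(\Gamma(t),\Gamma(s))\le L|t-s|$.

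The modulus of continuity of a function $p$ is $\omega_p(h)=\sup_{|t-s|\le h}\|p(t)-p(s)\|$. Its $\beta$-variation is the supremum of $\sum\|p(t_{i+1})-p(t_i)\|^\beta$ over all partitions. A $1/\beta$-Hölder function on a compact interval has finite $\beta$-variation.

For a positive semidefinite matrix $E$ we put $|\xi|_E=\langle E\xi,\xi\rangle^{1/2}$. We call $E$ *$\gamma$-sectorial* if
$$|\langle\xi,E\zeta\rangle|\le\gamma|\xi|_E|\zeta|_E\qquad\text{for all }\xi,\zeta .$$
This is a form of the classical notion of angle-boundedness, see [2]. It is unchanged when $E$ is multiplied by a positive number.

Let $D$ be positive semidefinite and $D_\varepsilon=D+\varepsilon I$. Since $Z=\{\xi:|\xi|_D=0\}$, we have $Z_0=\ker D^T\subset Z$ and $\operatorname{rge}D=Z_0^\perp$. We write $\xi=\xi^{\ker}+\xi^{\rm im}$ with $\xi^{\ker}\in Z_0$ and $\xi^{\rm im}\in Z_0^\perp$. The orthogonal projection onto $Z^\perp$ is denoted by $\Pi$.

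**Lemma 1.** *There is $c>0$ such that, for all $\xi$ and all $\varepsilon\ge0$,*
$$\|\xi^{\rm im}\|\le c\|D_\varepsilon\xi\|,\qquad \|\Pi\xi\|\le c|\xi|_{D_\varepsilon}.$$
*If $Z=Z_0$, the matrices $D_\varepsilon$ are $\gamma$-sectorial with $\gamma$ independent of $\varepsilon$.*

*Proof.* The inequalities are clear for $\varepsilon=0$, and their right-hand sides increase with $\varepsilon$. If $Z=Z_0$, then $|\langle\xi,D\zeta\rangle|=|\langle\Pi\xi,D\Pi\zeta\rangle|\le c^2\|D\||\xi|_D|\zeta|_D$. By the Cauchy–Schwarz inequality we may take $\gamma=\max\{1,c^2\|D\|\}$. ∎

**Lemma 2.** *Let $\Gamma$ be an $L$-Lipschitz moving set on $I$, let $s\in I$ and $w\in\Gamma(s)$.*

*(a) There is an $L$-Lipschitz selection $\chi$ of $\Gamma$ with $\chi(s)=w$.*

*(b) Let $p$ be $C^1$, let $y$ be continuous, and suppose that $\mu(t):=-\dot p(t)\in N_{\Gamma(t)}(y(t))$ on $I$. For every interval $J\subset I\cap[s-h,s+h]$,*
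$$\int_J\langle\mu(t),y(t)-w\rangle\,dt\ge-4Lh\,\omega_p(h).$$

*Proof.* (a) By Moreau's theorem [12], the sweeping process $-\dot\chi\in N_{\Gamma(t)}(\chi)$ has an $L$-Lipschitz solution from each point of the set. Apply this forward and backward from $s$.

(b) The integrand is at least $\langle\mu(t),\chi(t)-w\rangle$. Integrate this by parts, using the primitive $p(s)-p(t)$ of $\mu$. The two boundary terms are each bounded by $Lh\,\omega_p(h)$, and the remaining integral by $2Lh\,\omega_p(h)$. ∎

## 3 Main results

With $\mu=-\lambda$, problem $(\mathcal S)$ reads
$$\dot x=f(t,x)-B\mu,\qquad \mu\in N_{K(t,x)}(Cx-D\mu).\tag{1}$$
The point $x_0$ is *admissible* if there exists $\mu_0\in N_{K(0,x_0)}(Cx_0-D\mu_0)$. We make the following assumptions.

**Assumption 1.** The values of $K$ are nonempty, closed and convex, and
$$d_H(K(t,x),K(s,x'))\le L_1|t-s|+L_2\|x-x'\|.$$

**Assumption 2.** The matrix $C$ is onto, $D$ is positive semidefinite, and $Z\subset\ker(PB-C^T)$ for some symmetric positive definite $P$.

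**Assumption 3.** The function $f$ is continuous, and Lipschitz in $x$ uniformly in $t$.

**Remark 1.** Instead of surjectivity, [9] assumes that $\operatorname{rge}D\subset Y:=\operatorname{rge}C$, that $K\cap Y$ is Lipschitz, and that $Y$ meets the relative interior of $\operatorname{rge}(N_K^{-1}+D)$. This setting reduces to ours. Indeed, $K\subset\operatorname{rge}(N_K^{-1}+D)\subset K+Y$, so projection onto $Y^\perp$ shows that $Y$ meets the relative interior of $K$. Hence $N_{K\cap Y}=N_K+Y^\perp$ on $K\cap Y$ [13, Corollary 23.8.1]. Since $B$ and $D$ vanish on $Y^\perp$, we may replace $\mathbb R^m$, $K$, $D$ by $Y$, $K\cap Y$, $D|_Y$.

We first normalize the system. Put $S=CP^{-1}C^T$ and use the variables $P^{1/2}x$, $S^{-1/2}y$, $S^{1/2}\mu$. Then $D$ becomes $S^{-1/2}DS^{-1/2}$, which preserves each condition in the definition of $\alpha(D)$. The constants $L_1,L_2$ change by factors depending only on $P$ and $C$. In the proofs we may therefore suppose that $P=I$ and $CC^T=I$. With $R=B-C^T$, we then have
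$$CB=I+CR,\qquad \|R\xi\|\le c\min\{\|\xi^{\rm im}\|,|\xi|_D\}.\tag{2}$$
From now on, $c$ denotes constants which may change from line to line and never depend on $\varepsilon$.

For $0<\varepsilon\le1$, consider the regularized problem
$$\dot x_\varepsilon=f(t,x_\varepsilon)-B\mu_\varepsilon,\qquad \mu_\varepsilon\in N_{K(t,x_\varepsilon)}(y_\varepsilon),\qquad y_\varepsilon=Cx_\varepsilon-D_\varepsilon\mu_\varepsilon,\qquad x_\varepsilon(0)=x_0.\tag{3}$$
The operator $N_K^{-1}+D$ is maximal monotone. By Minty's theorem [4], the inclusion in (3) determines a unique multiplier $\mu$ for each $(t,x)$. Testing it with the element of least norm of $K(t,x)$ gives
$$|\mu|_{D_\varepsilon}^2\le c\|\mu\|(1+\|x\|).\tag{4}$$
The multipliers at $(t,x)$ and $(t',x')$ satisfy
$$\varepsilon\|\mu-\mu'\|^2\le\|\mu-\mu'\|\|x-x'\|+(\|\mu\|+\|\mu'\|)\,d_H(K(t,x),K(t',x')).$$
So, for fixed $\varepsilon$, the multiplier is continuous with linear growth, and Peano's theorem gives a $C^1$ solution of (3) on $[0,T]$. If $x_0$ is admissible, monotonicity yields $\langle\mu_\varepsilon(0)-\mu_0,\mu_\varepsilon(0)\rangle\le0$. Hence $\|\mu_\varepsilon(0)\|\le\|\mu_0\|$.

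Our estimates are proved for a reduced model.

**Definition 1.** Let $E$ be positive semidefinite. A $C^1$ function $p$ from a compact interval to $\mathbb R^m$ is an *$(E,L)$-trajectory* if there is an $L$-Lipschitz moving set $\Gamma$ such that
$$\mu(t)\in N_{\Gamma(t)}(q(t))\ \text{ for all }t,\qquad\text{where }\ \mu=-\dot p,\quad q=p-E\mu .$$

Put $p_\varepsilon(t)=-\int_0^t\mu_\varepsilon$ and $g=Cx_\varepsilon-p_\varepsilon$. By (2), $\dot g=Cf(t,x_\varepsilon)-CR\mu_\varepsilon$. Taking $\Gamma(t)=K(t,x_\varepsilon(t))-g(t)$, we see that $p_\varepsilon$ is a $(D_\varepsilon,L)$-trajectory on each interval $[0,\tau]$, with
$$L=L_1+\max_{[0,\tau]}\big(L_2\|\dot x_\varepsilon\|+\|f(t,x_\varepsilon)\|+\|R\mu_\varepsilon\|\big).\tag{5}$$

Trajectories can be rescaled. If $p$ is an $(E,L)$-trajectory and $h,M>0$, then $t\mapsto(p(a+ht)-p(a))/(Mh)$ is an $(E/h,L/M)$-trajectory.

To a trajectory we associate the functions
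$$G(t,s)=\langle\mu(t),q(t)-q(s)\rangle,\qquad H(t,s)=\langle\mu(t)-\mu(s),p(t)-p(s)\rangle .$$
The definitions give
$$G(t,s)\ge-L|t-s|\,\|\mu(t)\|,\qquad H(t,s)=G(t,s)+G(s,t)+|\mu(t)-\mu(s)|_E^2,\tag{6}$$
$$\frac{d}{dt}\,\frac12\|p(t+k)-p(t)\|^2=-H(t+k,t).\tag{7}$$

**Lemma 3.** *Every $(E,L)$-trajectory satisfies $\|p(t)-p(a)\|\le(\|\mu(a)\|+4L)(t-a)$ for $t\ge a$.*

*Proof.* Put $\ell=\|\mu(a)\|$. Let $\chi$ be an $L$-Lipschitz selection with $\chi(a)=q(a)$, and set $r=\chi-q(a)$ and $z=p-p(a)-r$. Since $G(t,a)\ge\langle\mu(t),r(t)\rangle$, (6) gives $H(t,a)\ge\langle\mu(t),r(t)\rangle-L\ell(t-a)$. Hence $\langle\mu,z\rangle\ge-\ell\|z\|-2L\ell(t-a)$, and
$$\frac d{dt}\frac12\|z\|^2\le(\ell+L)\|z\|+2L\ell(t-a).$$
The finite number $A=\sup_{t>a}\|z(t)\|/(t-a)$ therefore satisfies $A^2\le(\ell+L)A+2L\ell$. Thus $A\le\ell+3L$, and it remains to add $\|r(t)\|\le L(t-a)$. ∎

**Lemma 4.** *There is an absolute constant $\kappa_0$ with the following property. Let $p$ be an $(E,L)$-trajectory on $[a,b]$. Suppose that the component of $\mu$ orthogonal to some fixed unit vector $e$ is bounded by $V$. Then $\max\|\mu\|\le\kappa_0(\|\mu(a)\|+L+V)$.*

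*Proof.* Put $u=\langle\mu,e\rangle$ and $M=\max|u|$. We may suppose that $M>2|u(a)|$ and that $u(t)=M$ for some $t$. Let $s<t$ be the last time before $t$ with $u(s)=M/2$. Then $H(t,s)\le(2V^2-M^2/4)(t-s)$. By (6), $H(t,s)\ge-2L(M+V)(t-s)$. So $M^2\le8V^2+8L(M+V)$, which gives the claim. ∎

The corresponding bound for sectorial matrices is proved by contradiction, and three lemmas prepare it. Fix $m$ and $\gamma$. A sequence $(p_j)$ is *normalized* if $p_j$ is an $(E_j,\delta_j)$-trajectory, $E_j$ is $\gamma$-sectorial, $\|\mu_j\|\le1$ and $\delta_j\to0$. Nondegenerate intervals $I_j$ in the domains of $p_j$ are *flat with velocity $U$* if
$$\max_{s,t\in I_j}\|p_j(t)-p_j(s)+(t-s)U\|=o(|I_j|).$$
Both notions are preserved by rescaling with $M=1$. Omitting the index $j$, we obtain from (6)
$$H^+(t,s):=H(t,s)+2\delta|t-s|\ \ge\ |\mu(t)-\mu(s)|_E^2\ \ge\ 0.\tag{8}$$

**Lemma 5.** *Let $(p_j)$ be normalized and defined on $[0,n_j]$, where the integers $n_j$ tend to infinity. Along a subsequence, there are flat intervals $J_j\subset[0,n_j]$ of length one.*

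*Proof.* By (7), $\int_0^{n-k}H^+(t+k,t)\,dt\le\frac12+2\delta n$ for $0\le k\le1$. Integrating in $k$, we find an interval $J=[i,i+1]\subset[0,n]$ with
$$\iint_{J\times J}H^+\le1/n+4\delta.\tag{9}$$
For $t\pm k\in J$ and $k\ge0$, put
$$\sigma(t,k)=p(t+k)-2p(t)+p(t-k),\qquad \xi=\mu(t+k)-\mu(t-k),\qquad \zeta=\mu(t)-\mu(t-k).$$
Then $\partial_k\sigma=-\xi$. We add the first inequality of (6) around a cycle of three points:
$$
\begin{aligned}
-4\delta k&\le G(t-k,t+k)+G(t+k,t)+G(t,t-k)\\
&=\langle\xi,q(t+k)-q(t)\rangle+\langle\zeta,q(t)-q(t-k)\rangle\\
&=-\tfrac14\partial_k\|\sigma\|^2+\tfrac12H(t+k,t-k)+H(t,t-k)-|\xi|_E^2+\langle\xi,E\zeta\rangle-|\zeta|_E^2 .
\end{aligned}
$$
By sectoriality and (8), the sum of the last three terms is at most $\frac{\gamma^2}4H^+(t,t-k)$. Therefore
$$\partial_k\|\sigma\|^2\le2H^+(t+k,t-k)+(4+\gamma^2)H^+(t,t-k)+16\delta k .$$
Integrate first in $k$, starting from $\sigma(t,0)=0$, and then in $t$. By (9), for every $k\le1/2$,
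$$\int_{\{t:\,t\pm k\in J\}}\|\sigma(t,k)\|^2dt\le c(1/n+\delta)\to0 .$$
By the Arzelà–Ascoli theorem, a subsequence of $p_j(i_j+\cdot)-p_j(i_j)$ converges uniformly on $[0,1]$. The limit has vanishing second differences, so it is affine. ∎

**Lemma 6.** *Let $(p_j)$ be normalized and let $I_j$ be flat with velocity $U$. Then $\langle\mu_j(s)-U,U\rangle\to0$, uniformly for $s$ in the middle half of $I_j$.*

*Proof.* Rescale $I_j$ to $[0,1]$. Uniformly in $s$,
$$\int_s^1H(t,s)\,dt=-\tfrac12\|p(1)-p(s)\|^2-\Big\langle\mu(s),\int_s^1(p(t)-p(s))\,dt\Big\rangle=\tfrac{(1-s)^2}2\langle\mu(s)-U,U\rangle+o(1).$$
In the same way, $\int_0^sH(t,s)\,dt=-\frac{s^2}2\langle\mu(s)-U,U\rangle+o(1)$. Both integrals are at least $-2\delta$ by (8). ∎

**Lemma 7.** *Let $(p_j)$ be normalized, and suppose that $\|\mu_j\|\ge\ell>0$ on $I_j$ for all $j$. Then the intervals $I_j$ are not flat with velocity $0$.*

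*Proof.* We begin with a claim. *Let $J_j\subset I_j$ be flat with velocity $U$, and let $\|U\|<r<\ell$. Along a subsequence, the middle halves of the $J_j$ contain flat intervals whose velocity has norm $r$.*

Call $[t,t+h]\subset J_j$ *slow* if $\|p_j(t+h)-p_j(t)\|\le rh$. Choose integers $n_j\to\infty$ so slowly that $n_j\delta_j\to0$ and that, for large $j$, the interval of length $|J_j|/(8n_j)$ starting at the midpoint of $J_j$ is slow. This is possible by flatness.

Start from that interval and repeat the following step. Given a slow interval $[t,t+h]$, look for a slow interval of length $h/2$ in the window $[t,t+n_jh]$, and pass to it if there is one. The lengths of the windows add up to at most $|J_j|/4$, so all windows lie in the middle half of $J_j$. Since $\mu_j$ is uniformly continuous and $\|\mu_j\|\ge\ell>r$, very short intervals are not slow. Hence the process stops.

Rescale the last window to $[0,n_j]$. By (7), (8) and the stopping rule, for $0\le t\le n_j-1$,
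$$\|p_j(t+1)-p_j(t)\|^2\le r^2+4\delta_jn_j,\qquad \|p_j(t+\tfrac12)-p_j(t)\|>r/2 .$$
The flat intervals given by Lemma 5 thus have a velocity of norm $r$. This proves the claim.

Now suppose that the $I_j$ are flat with velocity $U_0=0$. Apply the claim successively with $0<r_1<\dots<r_{m+1}<\ell$. We obtain flat intervals with velocities $U_i$ of norm $r_i$, each interval lying in the middle half of the previous one. The vector $U_l$ is the limit of the means of $\mu_j$ over the $l$-th intervals. So Lemma 6 gives $\langle U_l,U_i\rangle=r_i^2$ for $1\le i\le l$. The $m+1$ vectors $U_i-U_{i-1}$ are then nonzero and pairwise orthogonal, which is impossible in $\mathbb R^m$. ∎

**Lemma 8.** *There is $\kappa=\kappa(m,\gamma)$ such that every $(E,L)$-trajectory on $[a,b]$ with $\gamma$-sectorial $E$ satisfies*
$$\max_{[a,b]}\|\mu\|\le\kappa(\|\mu(a)\|+L).$$

*Proof.* Suppose not. Stop each counterexample at a time of maximal speed and rescale it. This gives a normalized sequence on intervals $[-T_j,0]$ with
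$$p_j(0)=0,\qquad \|\mu_j(0)\|=1,\qquad \|\mu_j(-T_j)\|\to0 .$$

Fix $\ell\in(0,1)$. For large $j$, let $h_j$ be the least $h>0$ with $\|\mu_j(-h)\|=\ell$, and put $Q_j(\tau)=p_j(-h_j\tau)/h_j$ for $\tau\in[0,1]$. Along a subsequence, $Q_j$ converges uniformly to some $Q$ with $Q(0)=0$. Lemma 3 at the time $-h_j$, followed by (7) and (8), gives
$$\|Q_j(\tau+k)-Q_j(\tau)\|^2\le(\ell+4\delta_j)^2k^2+4\delta_jk .$$
Hence $Q$ is $\ell$-Lipschitz. Since $\|\mu_j\|\ge\ell$ on $[-h_j,0]$, Lemma 7 shows that $Q\not\equiv0$. Choose $\theta\in(0,1]$ with $U:=Q(\theta)/\theta\ne0$, and note that $\|U\|\le\ell$.

Perform this construction successively for $\ell_1=1/2$ and $\ell_{i+1}=\|U_i\|/2$, and pass to a diagonal subsequence. Denote the objects of stage $i$ by $h_j^i,Q_j^i,Q^i,\theta_i,U_i$.

Fix $i<l$. Then $\ell_l\le\|U_i\|/2$ and $\rho_j:=\theta_ih_j^i/h_j^l\in(0,1)$. Moreover,
$$Q_j^l(\rho_j)/\rho_j=Q_j^i(\theta_i)/\theta_i\to U_i .$$
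Since $Q^l$ is $\ell_l$-Lipschitz and $\ell_l<\|U_i\|$, the sequence $(\rho_j)$ has no positive cluster point. So $\rho_j\to0$. By (8),
$$\langle\dot Q_j^l(\tau)-\dot Q_j^l(s),\,Q_j^l(\tau)-Q_j^l(s)\rangle\ge-2\delta_j .$$
Average over $s\in[0,\rho_j]$, where $\|Q_j^l(s)\|\le\rho_j$. Then integrate over $\tau\in[\tau_1,\tau_2]\subset[0,1]$ and let $j\to\infty$. We obtain
$$\int_{\tau_1}^{\tau_2}\langle U_i,Q^l\rangle\le\tfrac12\|Q^l(\tau_2)\|^2-\tfrac12\|Q^l(\tau_1)\|^2\le\ell_l\int_{\tau_1}^{\tau_2}\|Q^l\| .$$
Thus $\langle U_i,Q^l(\tau)\rangle\le\ell_l\|Q^l(\tau)\|$ for all $\tau$. At $\tau=\theta_l$ this gives $\langle U_i,U_l\rangle\le\frac12\|U_i\|\|U_l\|$. We have found infinitely many directions in $\mathbb R^m$ with mutual angles at least $\pi/3$, which contradicts the compactness of the sphere. ∎

**Theorem 1 (Existence without the range condition).** *Let Assumptions 1, 2, 3 hold. Suppose that either*

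*(i) $Z=Z_0$, or*

*(ii) $\dim Z_0\le1$ and the values of $K$ are bounded.*

*There is $L^*>0$, depending only on $B,C,D$, such that if $L_2<L^*$, then $(\mathcal S)$ has a Lipschitz solution on $[0,T]$ for every admissible $x_0$.*

*Proof.* Let $M$, $V$, $X$ be the maxima on $[0,\tau]$ of $\|\mu_\varepsilon\|$, $\|\mu_\varepsilon^{\rm im}\|$, $1+\|x_\varepsilon\|$, respectively. In case (i), Lemma 1 and (4) give $V\le c\sqrt{MX}$. In case (ii), $\|y_\varepsilon\|\le cX$ by Assumption 1, so Lemma 1 gives $V\le cX$.

The constant in (5) is at most $L_2\|B\|M+c(X+V)$. Apply Lemma 8 in case (i), and Lemma 4 with $\kappa=\kappa_0$ in case (ii). This yields
$$M\le\kappa L_2\|B\|M+c\big(X+\sqrt{MX}\big).$$
If $L_2<L^*:=1/(\kappa(1+\|B\|))$, it follows that $M\le cX$. Hence $X(\tau)\le X(0)+c\int_0^\tau X$. By Gronwall's inequality, $x_\varepsilon$, $\mu_\varepsilon$ and $\dot x_\varepsilon$ are bounded on $[0,T]$, uniformly in $\varepsilon$.

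Along a sequence $\varepsilon\to0$, $x_\varepsilon$ converges uniformly to a Lipschitz function $x$, and $\mu_\varepsilon$ converges weakly in $L^2$ to some $\mu$. Then $\dot x=f(t,x)-B\mu$ and $y_\varepsilon\rightharpoonup y:=Cx-D\mu$. The functional $w\mapsto\int_0^T d(w(t),K(t,x(t)))\,dt$ is convex and continuous on $L^2$, and it tends to $0$ along $y_\varepsilon$. So $y(t)\in K(t,x(t))$ almost everywhere.

Let $w(t)$ be the projection of $y(t)+\mu(t)$ onto $K(t,x(t))$. We have
$$\langle\mu_\varepsilon,Cx_\varepsilon-w\rangle-|\mu_\varepsilon|_D^2\ge-c\|x_\varepsilon-x\| .$$
Since $\int|\cdot|_D^2$ is weakly lower semicontinuous, this gives $\int_0^T\langle\mu,y-w\rangle\ge0$. On the other hand, the projection inequality gives $\langle\mu,y-w\rangle\le-\|y-w\|^2$. Therefore $y=w$, that is, $\mu\in N_{K(t,x)}(y)$ almost everywhere. On the exceptional null set we may redefine $\mu(t)$ as a cluster point of $\mu_\varepsilon(t)$. The inclusion in (1) then holds for every $t$. ∎

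For a general matrix $D$ we consider compact sets that depend only on time.

**Assumption 1′.** $K(t,x)=K(t)$ is a Lipschitz moving set with bounded values.

**Lemma 9.** *Suppose that $\langle Dz,z'\rangle=0$ for all $z,z'\in Z$. Let $p$ be a $(D_\varepsilon,L)$-trajectory on $[0,T]$ for which $\|\mu(0)\|$, $\|\mu^{\rm im}\|$ and $\varepsilon\|\mu\|^2$ are bounded by $V$. Then $\omega_p(h)\le ch^{2/3}$ for $h\le1$, where $c$ depends only on $D,L,V$.*

*Proof.* Put $E=D_\varepsilon$ and $\Pi'=I-\Pi$, so that $\Pi'D\Pi'=0$. Let $\psi(\xi)=\langle\xi,D\Pi'\xi\rangle+\frac\varepsilon2\|\xi\|^2$. Expanding, we find
$$\langle\xi',E(\xi'-\xi)\rangle=\psi(\xi')-\psi(\xi)+\langle D^T\xi'-D\Pi'\xi,\ \Pi(\xi'-\xi)\rangle+\tfrac\varepsilon2\|\xi'-\xi\|^2 .$$
The quantities $D^T\xi$, $D\Pi'\xi$ and $\langle\xi,D\Pi'\xi\rangle$ depend only on $\xi^{\rm im}$. In particular, $\Psi(t):=\psi(\mu(t))$ is bounded by a constant $c$. Write $\Delta_kp(t)=p(t+k)-p(t)$, and likewise for other functions. The identity and Lemma 1 give
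$$
\begin{aligned}
\tfrac12\partial_k\|\Delta_kp(t)\|^2&=-G(t+k,t)-\langle\mu(t+k),E\Delta_k\mu(t)\rangle\\
&\le-G(t+k,t)-\Delta_k\Psi(t)+c|\Delta_k\mu(t)|_E .
\end{aligned}\tag{10}
$$

Let $\Lambda$ be the least number $\ge1$ such that $\omega_p(h)\le\Lambda h^{2/3}$ for all $h\le1$. It is finite because $p$ is $C^1$. Fix $0<h\le\min\{1,T\}$ and put
$$\ell=h^{2/3}\ge h,\qquad e_h(t)=\frac1h\int_0^h\|\Delta_kp(t)\|^2dk\le\Lambda^2\ell^2 .$$
Let $0\le a\le b\le T-h$ with $b-a\le\ell$, and let $0\le h'\le h$. Apply Lemma 2(b), integrating first in the first argument of $G$. It shows that the integrals of $G(t+k,t)$ and of $G(t,t+k)$ over $(t,k)\in[a,b]\times[0,h']$ are both at least $-8L\Lambda h\ell^2$. By (6) and (7),
$$\frac h2\big(e_h(b)-e_h(a)\big)+\int_a^b\!\!\int_0^h|\Delta_k\mu|_E^2\,dk\,dt\le16L\Lambda h\ell^2 .\tag{11}$$
The double integral is thus at most $c\Lambda^2h\ell^2$. By the Cauchy–Schwarz inequality,
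$$\int_a^b\!\!\int_0^h|\Delta_k\mu|_E\,dk\,dt\le c\Lambda h\ell^{3/2}=c\Lambda\ell^3 .$$
Also $|\int_a^b\Delta_k\Psi\,dt|\le ck$. Integrating (10) over $[a,b]\times[0,h']$, we get
$$\int_a^b\|\Delta_{h'}p\|^2dt\le c(\Lambda h\ell^2+h^2+\Lambda\ell^3)\le c\Lambda\ell^3 .$$
Averaging in $h'$ gives $\int_a^be_h\le c\Lambda\ell^3$.

If $b\ge\ell$, we take $a=b-\ell$ and find $t\in[a,b]$ with $e_h(t)\le c\Lambda\ell^2$. If $b<\ell$, the point $t=0$ has this property by Lemma 3. In both cases, (11) on $[t,b]$ gives
$$e_h(b)\le c\Lambda h^{4/3}\qquad\text{whenever } h\le1,\ 0\le b\le T-h .$$
For $2h\le1$ and $b+2h\le T$, compare $p(b)$ and $p(b+h)$ with the values of $p$ on $[b+h,b+2h]$. This yields
$$\|\Delta_hp(b)\|^2\le4e_{2h}(b)+2e_h(b+h)\le c\Lambda h^{4/3}.$$
Any subinterval of $[0,T]$ of length $h\le1$ can be cut, from left to right, into pieces of lengths $h/2,h/4,\dots$. The last estimate applies to each piece. Summing, we obtain $\omega_p(h)\le c\sqrt\Lambda\,h^{2/3}$. Hence $\Lambda\le\max\{1,c\sqrt\Lambda\}$, which bounds $\Lambda$. ∎

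**Theorem 2 (Hölder regularity of the limit solution).** *Let Assumptions 1′, 2, 3 hold and let $x_0$ be admissible. As $\varepsilon\to0$, the solutions of (3) converge uniformly on $[0,T]$ to a function $x$, called the limit solution. It is Hölder continuous with exponent $\alpha(D)$. Every strong solution of $(\mathcal S)$ on an interval $[0,\tau]$ coincides with $x$ there.*

*Proof.* Let $y_i=Cx_i-D_{\varepsilon_i}\mu_i$ for $i=1,2$, with arbitrary vectors $x_i,\mu_i$ and $\varepsilon_i\ge0$. By (2), the term containing $R$ below can be absorbed by $|\mu_1-\mu_2|_D^2$, and we obtain
$$-\langle (C^T+R)(\mu_1-\mu_2),x_1-x_2\rangle\le c\|x_1-x_2\|^2-\langle\mu_1-\mu_2,y_1-y_2\rangle+(\varepsilon_1+\varepsilon_2)\langle\mu_1,\mu_2\rangle.\tag{12}$$

*Step 1: boundedness.* Let $\chi$ be a Lipschitz selection of $K$. Apply (12) to $(x_\varepsilon,\mu_\varepsilon)$ and $(C^T\chi,0)$. Since $\langle\mu_\varepsilon,y_\varepsilon-\chi\rangle\ge0$, Gronwall's inequality bounds $x_\varepsilon$ uniformly. Then $D_\varepsilon\mu_\varepsilon=Cx_\varepsilon-y_\varepsilon$ and $\mu_\varepsilon^{\rm im}$ are uniformly bounded too. By (5), $p_\varepsilon$ is a $(D_\varepsilon,L)$-trajectory with $L$ independent of $\varepsilon$. Its sets $\Gamma(t)$ are translates of $K(t)$. The functions $x_\varepsilon-Bp_\varepsilon$ are equi-Lipschitz.

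*Step 2: the exponent $1/2$.* We show that
$$\varepsilon\|\mu_\varepsilon\|^2\le c,\qquad \omega_{p_\varepsilon}(h)\le c\sqrt h.\tag{13}$$
Omit the index $\varepsilon$ and put $u=\mu^{\ker}$. For $w\in\Gamma(t)$, the inequality $\langle\mu,q-w\rangle\ge0$ and Step 1 give
$$\varepsilon\|u\|^2\le\langle u,p-w\rangle+c.\tag{14}$$
For any $L$-Lipschitz selection $\chi$ of $\Gamma$, the function $z=(p-\chi)^{\ker}$ is uniformly bounded, because $p-\chi=D_\varepsilon\mu+q-\chi$. Hence (14) yields
$$\frac d{dt}\frac12\|z\|^2\le c-\varepsilon\|u\|^2.\tag{15}$$

Put $\rho(t)=\min_{w\in\Gamma(t)}\|(p(t)-w)^{\ker}\|$. The choice $w=q(t)$ shows that $\rho\le\varepsilon\|u\|$. Taking $\chi$ through a minimizer at time $s$, we get
$$\rho(t)^2\le\rho(s)^2+2\int_s^t(c-\rho^2/\varepsilon)\qquad(s\le t).$$
Since $\rho$ is continuous and $\rho(0)\le\varepsilon\|\mu_0\|$, it follows that $\rho^2\le c\varepsilon$. Now (14) gives $\varepsilon\|u\|^2\le c\sqrt\varepsilon\|u\|+c$, which proves the first bound in (13).

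That bound implies $\|p(t)-p(s)\|\le c\sqrt{t-s}$ for $0\le t-s\le\varepsilon$. For $t-s\ge\varepsilon$, take $\chi(s)=q(s)$. Then $\|z(s)\|^2\le c\varepsilon$, and (15) gives $\|z(t)\|^2\le c(t-s)$. Since $\chi$ and $p^{\rm im}$ are uniformly Lipschitz, the second bound in (13) follows.

*Step 3: convergence.* Let the indices $1,2$ refer to solutions of (3) with $\varepsilon_1,\varepsilon_2\le\varepsilon$. For small $h>0$ and $t\le T-h$, put
$$\Theta(t)=\frac1h\int_0^h\|x_1(t+k)-x_2(t)\|^2dk .$$
By (13), $\Theta(0)\le ch$. Differentiate $\Theta$, apply (12) to the first solution at time $t+k$ and the second at time $t$, and integrate over $t\in[0,\tau]$. Three terms must be estimated.

- The term containing $y_1-y_2$ contributes at most $c\sqrt h$, by (13) and Lemma 2(b) applied to $K$.
- The term $\varepsilon_2\langle\mu_1,\mu_2\rangle$ contributes at most $c\sqrt{\varepsilon/h}$. Indeed, the integral of $\mu_1$ over an interval of length at most $h$ has norm at most $c\sqrt h$, and $\varepsilon_2\|\mu_2\|\le c\sqrt\varepsilon$. The term with $\varepsilon_1$ is treated symmetrically.
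- The term containing $f$ contributes at most $c\int_0^\tau\Theta+c\,\omega(h)$, where $\omega$ is a modulus of continuity of $f$ on a fixed compact set.

Gronwall's inequality and (13) now give
$$\max_{[0,T]}\|x_1-x_2\|^2\le c\big(\sqrt h+\omega(h)+\sqrt{\varepsilon/h}\big).$$
The choice $h=\sqrt\varepsilon$ shows that $x_\varepsilon$ converges uniformly.

*Step 4: regularity.* The functions $x_\varepsilon$ are uniformly $\alpha(D)$-Hölder. This follows from (13) if $\alpha(D)=1/2$, from Lemma 9 and (13) if $\alpha(D)=2/3$, and from the proof of Theorem 1 if $\alpha(D)=1$.

*Step 5: comparison.* Let $\tilde x$ be absolutely continuous and satisfy (1) almost everywhere on $[s,\tau]$, with multiplier $\tilde\mu$. Then $D\tilde\mu$ is bounded, so (2) shows that $\|\tilde\mu\|$ is dominated by an integrable function $b$. By (12), (13) and monotonicity,
$$\frac d{dt}\frac12\|x_\varepsilon-\tilde x\|^2\le c\|x_\varepsilon-\tilde x\|^2+c\sqrt\varepsilon\,b .$$
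Letting $\varepsilon\to0$ in Gronwall's inequality gives
$$\|x(t)-\tilde x(t)\|\le c\|x(s)-\tilde x(s)\|\qquad(s\le t\le\tau),\tag{16}$$
with $c$ independent of $s$. The case $s=0$ completes the proof. ∎

**Theorem 3 (Sharpness and nonexistence of strong solutions).** *Let Assumptions 2, 3 hold, let $\alpha(D)<1$ and let $x_0\in\mathbb R^n$. There is a Lipschitz moving set $K(t)$, whose values are filled two-dimensional ellipses, with the following properties. The point $x_0$ is admissible, and the limit solution has infinite $\beta$-variation on $[0,\tau]$ for all $0<\tau\le T$ and $1\le\beta<1/\alpha(D)$. Consequently, on no such interval is it Hölder continuous with an exponent larger than $\alpha(D)$, and on no such interval does $(\mathcal S)$ have a strong solution.*

*Proof.* Put $\nu=1$ if $\alpha(D)=1/2$ and $\nu=2$ if $\alpha(D)=2/3$, so that $\alpha(D)=\nu/(\nu+1)$. Choose orthonormal vectors $e_1,e_2\in Z_0$ and identify their span with $\mathbb C$.

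Since $Z\ne Z_0$, there are $z_1\in Z\cap Z_0^\perp$ and $z_2\in Z_0^\perp$ with $\langle z_2,Dz_1\rangle=1$. If $\nu=1$, we can and do choose both vectors in $Z$. Then
$$\langle z_1,Dz_1\rangle=0,\qquad \langle z_1,Dz_2\rangle=-1,\qquad d:=\langle z_2,Dz_2\rangle\ge0,$$
and $d=0$ if $\nu=1$.

Let $\phi(t)=e^{-1/t}$ with $\phi(0)=0$, and define a Lipschitz family of matrices by
$$W(t)\xi=\phi\,\langle z_1,\xi\rangle e_1+\phi^\nu\langle z_2,\xi\rangle e_2 .$$
For $\zeta\in\mathbb C$ we have
$$WDW^T\zeta=i\phi^{\nu+1}\zeta+i\,d\,\phi^{2\nu}\operatorname{Im}\zeta.\tag{17}$$
Put $\theta(t)=-\int_t^T\phi^{-\nu-1}$ and $w=\phi^\nu e^{i\theta}$, with $w(0)=0$. On $(0,T]$,
$$\dot w=(\nu\phi^{\nu-1}\dot\phi+i\phi^{-1})e^{i\theta},\qquad |\dot w|\le c\phi^{-1},\qquad |\ddot w|\le c\phi^{-\nu-2}.$$
Thus $W^T\dot w$ is bounded. The function $z=-DW^T\dot w$ therefore stays in a closed disc $F$, centred at $0$, of the plane spanned by $Dz_1$ and $Dz_2$. By (17),
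$$g:=w-Wz=i\nu\phi^{2\nu}\dot\phi\,e^{i\theta}+i\,d\,\phi^{2\nu}\operatorname{Im}\dot w .$$
Hence $|\dot g|\le c(1+d\,\phi^{\nu-2})$. This is bounded, because $\nu=2$ or $d=0$. So $g$ is Lipschitz on $[0,T]$, with $g(0)=0$.

Put $v(t)=\int_0^tW^T\dot w$, and let $x$ be the continuous solution of
$$x(t)=x_0+B(w(t)-v(t))+\int_0^tf(s,x(s))\,ds .$$
On $(0,T]$, $x$ is $C^1$ and $\dot x=f(t,x)-B\mu$, where $\mu=-\dot w+W^T\dot w$. By (2), $CBw=w$, so $Cx-w$ is Lipschitz. Define
$$K(t)=Cx(t)-w(t)+g(t)+\{\xi+W(t)\xi:\ \xi\in F\}.$$
This is a Lipschitz moving ellipse. Since $Cx_0\in K(0)$, the point $x_0$ is admissible with $\mu_0=0$. For $t>0$,
$$Cx-D\mu=Cx+z=Cx-w+g+(z+Wz)\in K(t).$$
Moreover, for all $\xi\in F$,
$$\langle\mu,\xi+W\xi\rangle=-\langle\dot w,W\xi\rangle+\langle W^T\dot w,\xi\rangle=0 .$$
So $x$ satisfies (1) on $(0,T]$. Letting $s\to0$ in (16), we see that $x$ is the limit solution.

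Finally, define $t_k\downarrow0$ by $\theta(t_k)=-k\pi$. Since $\phi$ is increasing,
$$|w(t_k)-w(t_{k+1})|^\beta\ge\phi(t_k)^{\nu\beta}\ge\frac1\pi\int_{t_{k+1}}^{t_k}\phi^{\nu\beta-\nu-1}dt .$$
If $\nu\beta<\nu+1$, every tail of the sum over $k$ diverges. Thus $w$ has infinite $\beta$-variation on $[0,\tau]$. So does $x$, because $Cx-w$ is Lipschitz. The case $\beta=1$ and Theorem 2 exclude strong solutions. ∎

**Remark 2.** (i) For $m\le3$ one always has $\alpha(D)=1$. For $m=4$, the matrix
$$D=\begin{pmatrix}0&0\\0&0\end{pmatrix}\oplus\begin{pmatrix}a&-1\\1&b\end{pmatrix},\qquad a,b\ge0,$$
has exponent $1$, $2/3$ or $1/2$ according as two, one or none of the numbers $a,b$ are positive.

(ii) Theorem 3 applies with $B=C=I$ and $f=0$. All hypotheses of [9, Theorem 1] other than $(R)$ then hold, and the set does not depend on the state.

(iii) Generalized solutions of time-dependent monotone inclusions go back to Vladimirov [15]. The contribution of Theorem 2 is the exponent, not the mere existence of a limit.

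(iv) Several devices used above are classical. The relation between angle-boundedness and cyclic inequalities, used in Lemma 5, is studied in [2]. The halving procedure of Lemma 7 is the point-selection argument of blow-up analysis. Angle conditions in finite dimension were used to bound the length of steepest descent curves in [11]. Lemma 9 ends with an argument of Campanato type, and Step 3 of Theorem 2 is a doubling of the time variable.

## 4 Application to time-varying Lur'e systems with errors in data

Let $K=K(t)$, and suppose that $C$ is replaced by a measured matrix $\bar C$. As observed in [9, Section 4], the perturbed system is $(\mathcal S)$ with the original $C$ and the state-dependent set
$$\bar K(t,x)=K(t)-(\bar C-C)x .$$
Theorem 1 therefore has the following consequence, for which $(R)$ need not be checked.

**Corollary 1.** *Let $K=K(t)$, let Assumptions 1, 2, 3 hold, and assume (i) or (ii) of Theorem 1. If $\|\bar C-C\|<L^*$, the system with output matrix $\bar C$ has a Lipschitz solution from each of its admissible initial states.*

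Under $(R)$, the tolerance $c_2/\|C\|$ of [9] does not involve $D$. The next example shows that, without $(R)$, no positive tolerance independent of $D$ exists, even when $Z=Z_0$.

**Example 1.** Identify $\mathbb R^4$ with $\mathbb C^2$ and fix $\eta>0$. Take $f=0$, $x_0=0$ and
$$B=\operatorname{diag}(1,0),\qquad C=I,\qquad D=\operatorname{diag}(0,\eta+i),\qquad \bar C=\operatorname{diag}(1-i\eta,1),$$
$$K(t)=\{(g(t)+tz,\,z):|z|\le2\},\qquad g(t)=-\int_0^te^{-i/s}ds .$$
Assumptions 1′, 2, 3 hold with $P=I$, and $Z=Z_0$. The point $x_0$ is admissible, $c_2/\|C\|=1$ and $\|\bar C-C\|=\eta$.

Suppose that the perturbed system has a strong solution $(x_1,x_2)$ on some interval $[0,\tau]$. Then $x_2=0$ and $\dot x_1=-\mu_1$. Put $w=(1-i\eta)x_1-g$. The feedback relation means that, almost everywhere,
$$w=tz,\qquad z=-(\eta+i)\mu_2,\qquad t\mu_1+\mu_2=rz,$$
where $|z|\le2$, $r\ge0$, and $r=0$ if $|z|<2$. Since $(1-i\eta)/(\eta+i)=-i$, we obtain
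$$\dot w=\big(i-r(1-i\eta)\big)\frac{w}{t^2}+e^{-i/t},\qquad w(0)=0 .$$
Hence $\frac d{dt}\frac12|w|^2\le|w|$, so $|w|\le t$. Then $|z|\le1$ and $r=0$. It follows that $\frac d{dt}(we^{i/t})=1$, that is, $w(t)=te^{-i/t}$. This function has infinite variation near $0$, a contradiction. Thus any valid tolerance for this system satisfies $L^*\le\eta$.

## 5 Conclusions

For Lur'e systems satisfying Assumptions 2 and 3, with a compact Lipschitz moving set and an admissible initial state, the regularity that survives without the range condition is decided by the feedthrough matrix alone. The optimal Hölder exponent is $1$, $2/3$ or $1/2$. Strong solutions exist for all such sets exactly in the first case, where they also persist under a small dependence on the state. Two questions are not settled here. The constant $L^*$ in case (i) of Theorem 1 comes from a compactness argument, and its optimal value is not determined. Unbounded moving sets are covered only when $\ker D=\ker(D+D^T)$.
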